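# How Many Communities Can Recursive Bipartitioning Count?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple way to count the communities of a network is to test whether it is an Erdős–Rényi graph, cut it in two if it is not, and repeat on both parts. Bickel and Sarkar gave a test for this purpose, based on the largest eigenvalue of the centered adjacency matrix. We ask how many communities the whole recursion can count when each cut follows the signs of the corresponding eigenvector. For the dense planted partition model with $n$ vertices and $k\le n^{1/3-\eta}$ equal blocks, we prove that the blocks are recovered with probability $e^{-\Lambda_n}+o(1)$, where $\Lambda_n$ is explicit and of order $k^2\sqrt{\log n/n}$. The count is consistent if and only if $k=o((n/\log n)^{1/4})$. Slightly beyond this point every balanced thresholding of the eigenvector, including 2-means, overcounts. The proof rests on an analysis of the nested minors of a Gaussian matrix that are selected by its own eigenvectors.

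## 1 Introduction

Most clustering algorithms for networks take the number of communities $k$ as an input. Recursive bipartitioning does not, because it only has to decide repeatedly between one community and more than one. Bickel and Sarkar (2013) made this decision with the largest eigenvalue of the centered adjacency matrix. They showed that the statistic has a Tracy–Widom limit on Erdős–Rényi graphs and diverges on diagonally dominant blockmodels, and they proposed the recursion as a way to determine $k$.

Those results concern one application of the test. For the count to be right, the cuts must also keep the blocks intact, since vertices that have been separated are never reunited. Bickel and Sarkar leave the choice of cut open. The cheapest choice, in the manner of Newman (2006), uses the signs of the eigenvector that belongs to the test statistic.

Guarantees for recursive sign cuts assume that the model contains a binary hierarchy (Balakrishnan et al., 2011; Lei, Li and Lou, 2020; Li et al., 2022). Each cut is then a small perturbation of a population cut, protected by an eigengap. Dasgupta et al. (2006) treat planted partitions, but with a modified algorithm that has several tuning parameters. Fang and Rohe (2023) point out that top-down cuts are unstable on real networks.

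For non-recursive spectral tests, the sufficient conditions for calibration in dense graphs include $k\ll n^{1/6}$ (Lei, 2016; Wu et al., 2026) and $k\le n^{1/4-\tau}$ (Jha, Li and Barnett, 2025). We know of no earlier result that locates where the plain recursion stops working on a model without a hierarchy.

We do so for the simplest such model, the planted partition with equal blocks. Its leading population eigenvalue has multiplicity $k-1$, so every cut is chosen by noise. We find the threshold $k\asymp(n/\log n)^{1/4}$ and the exact limiting probability of success in the critical window. The limitation comes from the cuts. The test works throughout the range we consider, and other spectral methods recover the blocks for $k$ up to order $\sqrt n$ (Cole, Friedland and Reyzin, 2015).

The main difficulty is that every subgraph is selected by the same noise that determines its own cut. We control this dependence through all levels of the recursion.

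## 2 Preliminaries and Main Results

**Planted partitions.** There are $n=km$ vertices, in blocks $V_1,\dots,V_k$ of size $m$. Edges are independent, with probability $p$ within a block and $q$ across blocks, and there are no self loops. The constants $0<q<p<1$ are fixed. We write $A$ for the adjacency matrix and put
$$W=A-\mathbb EA,\qquad \delta=p-q,\qquad \nu=\sqrt{q(1-q)}.$$
Throughout, $2\le k\le n^{1/3-\eta}$ for a fixed $\eta>0$. In particular $k\le n^{-\eta}\sqrt m$.

**The test.** For a vertex set $L$, let $\hat p_L$ be its edge density and let $C_L=A_L-\hat p_L(\mathbf 1\mathbf 1^T-I)$. The Bickel–Sarkar test with critical value $\theta_n$ rejects $L$ if
$$\lambda_1(C_L)>\big(2+\theta_n|L|^{-2/3}\big)\sqrt{(|L|-1)\hat p_L(1-\hat p_L)}.$$
Singletons are never rejected. Let $\alpha_n$ be the probability of rejecting $G_{m,p}$. We assume $0\le\theta_n\le\sqrt m$ and $k\alpha_n\to0$. The choice $\theta_n=n^{1/5}$ always qualifies, by the Tracy–Widom limit and Result 3.1 below.

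> **Algorithm 1.** Start with $L=\{1,\dots,n\}$. If $L$ is not rejected, output it as a cluster. Otherwise split $L$ by the signs of a leading eigenvector of $C_L$ (arbitrarily, if one side would be empty) and recurse on both parts.

Let $\hat k$ be the number of clusters returned, and define
$$\Lambda_n=\frac{2(2+\sqrt2)}{\sqrt\pi}\cdot\frac{\sqrt{q(1-q)}}{p-q}\cdot\sqrt{\frac{k^3\log m}{m}}.$$

**Theorem 2.1.** *Algorithm 1 returns exactly $V_1,\dots,V_k$ with probability $e^{-\Lambda_n}+o(1)$. Moreover, $\mathbb P(\hat k=k)\to1$ if and only if $k=o((n/\log n)^{1/4})$.*

A better rounding of the eigenvector does not improve the exponent, as long as the cut is balanced.

**Theorem 2.2.** *Fix $\epsilon>0$, and allow all cuts after the first to be arbitrary. There is $c>0$ such that $\mathbb P(\hat k\ge k+c\Lambda_n)\to1$ in each of the following cases.*

*(a) $\Lambda_n\to\infty$ and the first cut is the sign cut.*

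*(b) $\Lambda_n\ge\log^5n$, and the first cut thresholds the leading eigenvector at any data-dependent level that leaves at least $\epsilon n$ vertices on each side. This covers the median cut and the optimal 2-means cut.*

The constant in $\Lambda_n$ arises as follows. On a union of $j$ blocks, the block averages of the eigenvector behave like a random unit vector $a\in\mathbb R^j$. On the same scale, the vertices of block $b$ spread around $a(b)$ over an interval of radius
$$w_*=\frac{\nu}{\delta}\sqrt{\frac{2\log m}{m}}.$$
About $\sqrt{2/\pi}\,j^{3/2}w_*$ of these intervals contain zero. At depth $t$ there are $2^t$ sets with $j\approx k2^{-t}$, and
$$\sum_{t\ge0}2^t\sqrt{2/\pi}\,(k2^{-t})^{3/2}w_*=\Lambda_n.\tag{1}$$

### 2.1 The Hypothesis Test

The following property of the test holds uniformly over vertex sets, so it applies to data-dependent ones.

**Lemma 2.3.** *There is a constant $C$ such that, with probability tending to one, every set $L$ that is not rejected meets at most one block in more than $C\sqrt m$ vertices.*

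Thus every union of two or more blocks is rejected. Since $k\alpha_n\to0$, every single block is accepted. Any splitting method that keeps the blocks intact therefore gives $\hat k=k$.

**Relationship to Li et al. (2022).** These authors prove consistency of recursive sign cuts under a binary tree blockmodel. They also simulate sparse planted partitions. There the sign cut does clearly worse than the other methods they try, in contrast with their hierarchical examples. Their theory does not cover that model. Theorem 2.1 identifies and quantifies a mechanism for such failures in the dense case.

### 2.2 Conjecture on the Size of the Overcount

**Conjecture 2.4.** *If $n^{1/4+\eta}\le k\le n^{1/3-\eta}$, then Algorithm 1 returns $k^3n^{-1/2+o(1)}$ clusters with probability tending to one.*

Once a block has been halved, it is too small to contribute to the next leading eigenvector. Its coordinates are then centered near zero, so it should be halved again at every level and end up spread over order $k$ clusters. We have not proved this, and we do not use it.

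## 3 Proof of Main Result

Constants $C,c$ may depend on $p,q,\eta$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm, in which matrix errors are measured. The notation $\tilde O(x)$ means $O(x\log^Cn)$. An event holds *w.h.p.* if its probability is $1-o(1)$, and *w.v.h.p.* if its probability is $1-O(n^{-D})$ for every $D$. Apart from textbook inequalities and limit theorems, we use three known results.

**Result 3.1** (Concentration; see Ledoux, 2001). *Let $f$ be $K$-Lipschitz. Then $\mathbb P(|f(X)-\mathbb Ef(X)|>Kx)\le Ce^{-cx^2}$ in either of these cases:*

- *$f$ is convex and $X$ has independent coordinates in $[-1,1]$ (Talagrand);*
- *$X$ has a log-concave density relative to a Gaussian law with covariance at most $CI$.*

*For $X$ uniform on the unit sphere of $\mathbb R^d$, the bound holds with $K/\sqrt d$ in place of $K$.*

**Result 3.2** (Hargé, 2004). *If $X$ has a log-concave density relative to the law of a Gaussian vector $X_0$, then $\mathbb Ef(X-\mathbb EX)\le\mathbb Ef(X_0-\mathbb EX_0)$ for every convex $f$.*

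**Result 3.3** (Erdős, Yau and Yin, 2012). *Let $G$ be a $d\times d$ GOE matrix with off-diagonal variance one, and fix $\epsilon>0$. With probability tending to one, the eigenvalue counting function of $G/\sqrt d$ is uniformly within $d^\epsilon$ of its semicircle approximation.*

Several ideas are also borrowed. Gaussian matrices govern the splitting of multiple outliers in Knowles and Yin (2014), and first-order entrywise expansions of eigenvectors appear in Abbe et al. (2020). Our conditioning combines Gaussian conditioning on linear constraints (Bolthausen, 2014) with the Kac–Rice formula, as used by Auffinger, Ben Arous and Černý (2013).

### 3.1 Reduction to a $k\times k$ Gaussian Matrix

Let $Y$ be the $n\times k$ matrix with $Y_{ib}=m^{-1/2}1(i\in V_b)$. For $S\subset[k]$ write $j=|S|$, $\ell_j=\log(ek/j)$ and $V_S=\bigcup_{b\in S}V_b$. Let $\mathcal R_S\subset\mathbb R^k$ be the space of vectors supported on $S$ with sum zero, and let $P_S$ be the projection onto it.

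Let $H$ be a symmetric $k\times k$ matrix with independent centered Gaussian entries, of variance $1$ off the diagonal and $v=2p(1-p)/\nu^2$ on it. Gaussian concentration and a union bound give
$$\Xi:=\max_S\frac{\|H_S\|}{\sqrt{j\ell_j}},\qquad\mathbb P(\Xi>C+x)\le Ce^{-cx^2\log(ek)}.\tag{2}$$

**Lemma 3.1.** *One can couple $A$ with $H$ and with a graph $A^\circ$ independent of $H$, so that the following holds. There are symmetric operators $\Delta_S$ on $\mathcal R_S$, determined by $A^\circ$, with*
$$\|\Delta_S\|\le C\sqrt{j(j\ell_j+\log n)/m}.\tag{3}$$
*W.h.p., for all $S$ with $j\ge2$, each leading eigenvector of $C_{V_S}$ is a multiple of a vector $x$ with $|x-Y\hat a|=o(1)$ and*
$$\sqrt m\,x_i=\hat a(b)+\frac{1+o(1)}{\delta\sqrt m}(WY\hat a)_i+o(m^{-1/2}),\qquad i\in V_b,\ b\in S.\tag{4}$$
*Here $\hat a$ is a unit leading eigenvector of a symmetric operator $P_SHP_S+\Delta_S+\tilde O(\sqrt{jk}/m)$ on $\mathcal R_S$. Also w.h.p., the entries of $WY$ are $\tilde O(1)$ and the rows of $(A-A^\circ)Y$ have norm $o(1)$.*

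*Proof. Step 1: the coupling.* Treat each pair of blocks, equal or not, independently. Suppose it contains $N_0$ vertex pairs, with edge probability $p_0$. Give $A^\circ$ exactly $\lfloor N_0p_0\rfloor$ uniformly placed edges there. Draw $G\sim N(0,N_0p_0(1-p_0))$, with density $f$. If $G>0$, add each of the $N_1$ non-edges independently with probability $\min(G/N_1,1)$. If $G<0$, delete edges in the same way, with $N_1$ the number of edges.

For $0<l\le m\log m$, the count increases by $l$ with probability $\frac{N_1}{N_1+1}\mathbb Ef(N_1U)$, where $U\sim\mathrm{Beta}(l+1,N_1-l+1)$. The variable $N_1U$ has mean $l+O(1)$ and variance at most $l+1$. Since $f'=O(m^{-2})$ and $f''=O(m^{-3})$, this probability is $f(l)+\tilde O(m^{-2})$. Decreases are symmetric, and the local limit theorem gives the same expression for the binomial law. The two laws are thus within $\tilde O(1/m)$ in total variation.

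Given its counts, the constructed graph is uniform. As $k^2/m\le n^{-2\eta}$, it can be coupled to equal $A$ w.h.p. Its counts are independent of $A^\circ$. After adding uniform variables on $[-\frac12,\frac12]$, they are jointly within $o(1)$ of Gaussians in total variation. So there is $H$, independent of $A^\circ$, such that w.h.p. $B:=Y^T(A-A^\circ)Y$ equals $\nu H+O(1/m)$ entrywise.

Put $W^\circ=A^\circ-\mathbb EA$. Given $A^\circ$ and the $G$'s, the changes are independent. Let $E$ be their centered part, whose entries have variance $\tilde O(1/m)$. Their mean is the sum of three terms:

- a block-constant matrix;
- a diagonal matrix of size $\tilde O(1/m)$;
- the matrix obtained by multiplying each block of $W^\circ$ by $-|G|/N_1=\tilde O(1/m)$.

The blocks of $W^\circ$ are independent, have entrywise means $O(m^{-2})$, and w.v.h.p. have norm $O(\sqrt m)$. The matrix Bernstein inequality bounds both the third term and $Y^TEY$ by $\tilde O(\sqrt{k/m})$. Hence w.h.p.
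$$A-A^\circ=YBY^T+E+E',\qquad\|E'\|=\tilde O(\sqrt{k/m}),\qquad Y^T(E+E')Y=0.\tag{5}$$
The same inequality, Result 3.1 and a union bound give $\|E_{V_S}\|=\tilde O(\sqrt j)$ for all $S$. Each vertex has $\tilde O(1)$ changed pairs per block, so the rows of $(A-A^\circ)Y$ are $\tilde O(\sqrt{k/m})$. The bound on the entries of $WY$ is Hoeffding's inequality.

*Step 2: concentration.* Restrict all matrices to $V_S$. Put
$$F=YP_S,\qquad\varepsilon=\sqrt{j/m},\qquad z=\delta m+j\nu^2/\delta,$$
$$T_z(W)=W(z-W)^{-1}W=z^2(z-W)^{-1}-z-W.$$
The convex set $\{\|W\|\le C\sqrt{jm}\}$ has probability at least $1-e^{-cjm}$. On it, $u^TT_z(W)u$ is convex and $C\varepsilon$-Lipschitz in $W$ for each unit $u$. It therefore has a global extension with the same two properties.

The mean of $T_z(W)$ on this set is invariant under permutations within blocks and of blocks. So it maps $F$ to $\chi F$ for a scalar $\chi$. From $T_z=W^2/z+O(\|W\|^3/z^2)$ we get $\chi=j\nu^2/\delta+O(\sqrt j)$. Result 3.1, polarization, nets in dimension $j$ and a union bound show that w.h.p., for all $S$,
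$$\|Y^T(T_z(W)-\chi)F\|+\max_i|e_i^T(T_z(W)-\chi)F|\le C\varepsilon\sqrt{j\ell_j+\log n}=o(1).\tag{6}$$

*Step 3: the eigenvalue equation.* Let $e$ be the constant unit vector on $V_S$. Up to a multiple of $I$,
$$C_{V_S}=W'+\delta mFF^T,\qquad W'=W+\beta ee^T,\qquad\beta=O(1+|e^TWe|)=\tilde O(\sqrt j).$$
The largest eigenvalue of the right side is $\lambda=\delta m(1+O(\varepsilon))$. The matrix $\lambda-W'-\delta mFF^T$ is positive semidefinite and singular. It follows that $F^T(\lambda-W')^{-1}F$ has largest eigenvalue $1/(\delta m)$, and that the eigenvector is a multiple of
$$x=\lambda(\lambda-W')^{-1}F\hat a=F\hat a+\lambda^{-1}\big(W+T_\lambda(W')\big)F\hat a.$$
Here $\hat a$ is a unit leading eigenvector of $\Phi=F^T(W+T_\lambda(W'))F$ on $\mathcal R_S$, with eigenvalue $\lambda(\lambda-\delta m)/(\delta m)$.

As $\|\Phi\|=\tilde O(j)$, we have $\lambda-z=\tilde O(j)$. Therefore
$$\|T_\lambda(W')-T_z(W)\|\le C\varepsilon^2|\lambda-z|+C\varepsilon|\beta|=o(1).$$
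With (6), this proves (4) and improves the estimate to $\lambda-z=\tilde O(\sqrt j)$. The identity
$$\lambda T_\lambda(W')-zT_z(W')=W'^3\big[(\lambda-W')^{-1}-(z-W')^{-1}\big]$$
and (6) now show that $\Phi=F^T(W'+T_z(W'))F+\tilde O(j/m)$, up to a multiple of $P_S$.

*Step 4: separating $H$.* Let $D=W'-W^\circ$, so that $\|D\|=\tilde O(\sqrt j)$. Let $X=z(z-W^\circ)^{-1}F=F+X_1$. The resolvent identity and $Y^TW^\circ Y=O(j/m)$ give
$$F^T(W'+T_z(W'))F=F^TT_z(W^\circ)F+X^TDX+\tilde O(j/m).\tag{7}$$
Since $T_z(W^\circ)=T_z(W)+o(1)$, (6) yields $Y^TX=(1+\chi/z)P_S+o(1/m)$. So the part $YBY^T+\beta ee^T$ of $D$ contributes $\kappa\nu P_SHP_S+\tilde O(j/m)$, where $\kappa=(1+\chi/z)^2$.

By (5), each remaining term has a factor $X_1$, and $\|X_1\|\le C\varepsilon$. The terms with $E'$ are therefore $\tilde O(\sqrt{jk}/m)$. The matrices $F$ and $X_1$ are determined by $A^\circ$ and have rows of norm at most $m^{-1/2}$. Bernstein's inequality, applied over nets and all $S$, bounds the terms with $E$ by $\tilde O(\varepsilon\sqrt{j/m}+j/m)=\tilde O(j/m)$.

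This proves the claim about $\hat a$, with $\Delta_S=(F^TT_z(W^\circ)F-\chi P_S)/(\kappa\nu)$. Repeating (7) with $\beta=0$ gives
$$F^TT_z(W^\circ)F=F^TT_z(W)F+\tilde O\big((j^{3/2}+\sqrt{jk})/m\big).$$
So (3) follows w.h.p. from (6). We set $\Delta_S=0$ whenever (3) fails. ∎

### 3.2 The Gaussian Recursion

Fix a deterministic family $\Delta$ satisfying (3), so that $\|\Delta_S\|\le1$. *Nodes* $\sigma$ are words in $\{+,-\}$, and $S_\emptyset=[k]$. We abbreviate subscripts $S_\sigma$ to $\sigma$. If $j_\sigma=|S_\sigma|\ge2$, let $(\mu_\sigma,a_\sigma)$ be the leading eigenpair of
$$M_\sigma=P_\sigma HP_\sigma+\Delta_\sigma\quad\text{on }\mathcal R_\sigma,$$
where $a_\sigma$ has unit norm and a random sign. Almost surely $\mu_\sigma$ is simple and $a_\sigma$ has no zero on $S_\sigma$. The children are $S_{\sigma\pm}=\{b:\pm a_\sigma(b)>0\}$.

Let $R_\sigma\succeq0$ equal $(\mu_\sigma-M_\sigma)^{-1}$ on $\mathcal R_\sigma\cap a_\sigma^\perp$, and zero on the orthogonal complement. When $\sigma$ has depth $t$, the subscripts $0,\dots,t$ refer to the path from the root to $\sigma$, and $j=j_\sigma$. Let $\mathcal F_\sigma$ be generated by the eigenpairs of the strict ancestors of $\sigma$. Let $\Pi_\sigma$ be the projection onto the span of $P_\sigma a_0,\dots,P_\sigma a_{t-1}$.

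**Perturbing one node only.** For $s<t$, let $h_s=P_s\mathbf 1_{S_{s+1}}$. This vector is constant on each child of $S_s$, and $\langle h_s,a_s\rangle\ne0$. Solving a triangular system, we find for each $u\in\mathcal R_\sigma$ a unique vector
$$\bar u=u+\sum_{s<t}d_sh_s\quad\text{orthogonal to }a_0,\dots,a_{t-1}.$$
It satisfies $P_\sigma\bar u=u$, and $P_\tau\bar u=0$ whenever $S_\tau\cap S_\sigma=\emptyset$.

Let $h$ be the multiple of $P_\sigma\mathbf 1_{S_{\sigma+}}$ with $\langle h,a_\sigma\rangle=1$. Given $y\in\mathcal R_\sigma$, put $u=y-\frac12\langle y,a_\sigma\rangle h$ and $K_\sigma(y)=\bar h\bar u^T+\bar u\bar h^T$. We have $P_\tau\bar h=0$ for descendants $\tau$ of $\sigma$ as well. Consequently
$$P_\sigma K_\sigma(y)a_\sigma=y,\qquad P_\tau K_\sigma(y)a_\tau=0\quad(\tau\ne\sigma).\tag{8}$$

Let $\varphi$ be the density of $H$. In the trace inner product $\nabla\log\varphi=-\tilde H/2$, where $\tilde H$ is $H$ with its diagonal multiplied by $2/v$.

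**Lemma 3.2.** *Let $\mathcal T$ be a finite set of nodes closed under taking ancestors, and let $\omega=(\mu_\tau,a_\tau)_{\tau\in\mathcal T}$. On the event that $\omega$ is defined, the law of $(\omega,H)$ is*
$$c(\omega)\,\varphi(H)\prod_{\tau\in\mathcal T}{\det}_+(\mu_\tau-M_\tau)\,dH\,d\omega.\tag{9}$$
*Here $dH$ is Lebesgue measure on the affine space $\mathcal A(\omega)=\{H:M_\tau a_\tau=\mu_\tau a_\tau\text{ for all }\tau\in\mathcal T\}$. The factor $\det_+$ is the determinant on $\mathcal R_\tau\cap a_\tau^\perp$ if the operator is positive definite there, and zero otherwise. The function $c$ does not depend on $\Delta$. If $u$ is a function of $\omega$ orthogonal to all $a_\tau$, $\tau\in\mathcal T$, then*
$$-\tfrac12\mathbb E[u^T\tilde Hu\mid\omega]=\mathbb E\Big[\sum_{\tau\in\mathcal T}u^TR_\tau u\Bigm|\omega\Big]\ge0.\tag{10}$$

*Proof.* The sets $S_\tau$ are locally constant functions of $\omega$. Consider the map $(\omega,H)\mapsto((M_\tau-\mu_\tau)a_\tau)_\tau$. At a zero, its Jacobian in $\omega$ is, in absolute value, the product of the determinants above. It is affine in $H$, and its linear part is independent of $\Delta$ and onto, by (8). The coarea formula gives (9), where positivity selects the leading eigenpairs.

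The direction $uu^T$ is parallel to $\mathcal A(\omega)$. The density is locally Lipschitz with Gaussian decay, so its derivative in that direction integrates to zero. This is (10). ∎

Since $\det_+$ is log-concave, Results 3.1 and 3.2 apply to $H$ given $\omega$.

**Regular nodes.** Put
$$J=n^{1/200},\qquad\rho=4J^{-1/12},\qquad\epsilon_0=J^{-1/20},\qquad t_*=\max(0,\lfloor\log_2(k/J)\rfloor).$$
Nodes of depth less than $t_*$ are *upper*, and the rest are *lower*. Let $g_s(b)=\sqrt{j_s}\,|a_s(b)|$, and let $\zeta_s$ be independent standard normals. A node of depth $t\le t_*$ is *regular* if, for all $s,s'<r\le t$:

1. $|2^rj_r/k-1|\le\epsilon_0$;
2. the averages of $g_s$ and $g_sg_{s'}$ over $S_r$ are within $\epsilon_0$ of $\mathbb E|\zeta_s|$ and $\mathbb E|\zeta_s\zeta_{s'}|$;
3. $\|g_s\|_\infty\le2\log^3n$, $\ |\mu_s-2\sqrt{j_s}|\le2j_s^{1/3}$ and $|\Pi_sa_s|\le\rho$.

Regularity is $\mathcal F_\sigma$-measurable, and the root is regular. Let $\mathcal E_t$ be the event that all nodes of depth $t$ are regular. At a regular node, the vectors $f_s=\sqrt{j_s/j}\,P_\sigma a_s$, $s<t$, satisfy
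$$\big(\langle f_s,f_{s'}\rangle\big)_{s,s'}=(1-2/\pi)I+o(1),\qquad\|f_s\|_\infty=\tilde O(j^{-1/2}).\tag{11}$$

The next lemma shows that selection acts at most like a low-rank spike of strength $\sqrt2(1-2/\pi)\sqrt j$. This is below the strength $\sqrt j$ at which the transition of Baik, Ben Arous and Péché (2005) would create an outlier.

**Lemma 3.3.** *W.v.h.p., every regular upper node satisfies*
$$2\sqrt j-2j^{1/3}\le\mu_\sigma\le2\sqrt j+\tilde O(1).$$
*Moreover, $|\Pi_\sigma x|\le\rho$ and $\|x\|_\infty\le\rho$ for every unit $x$ in the spectral subspace of $M_\sigma$ for $[\mu_\sigma-1,\mu_\sigma]$.*

*Proof.* Rescaling the diagonal changes $H$ by $\tilde O(1)$ and makes it a GOE matrix. Its compression $G$ to a fixed $\mathcal R_S$ is again GOE. By Result 3.3, $\operatorname{tr}(G-2\sqrt j+j^{1/3})_+$ has mean at least $cj^{13/12}$. It is $C\sqrt j$-Lipschitz, so it vanishes with probability at most $C\exp(-cj^{7/6})$. A union bound over all $S$ with $j\ge J$ gives the lower bound on $\mu_\sigma$.

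Next we bound the conditional mean of $M_\sigma$. Fix a unit $u\in\mathcal R_\sigma$. Put $\gamma_s=\sqrt{j/j_s}$ and $c_s=\langle u,a_s\rangle$, and let $\Gamma$ be the Gram matrix of $a_0,\dots,a_{t-1}$. By regularity and (11),
$$|c_s|\le\gamma_s|\Pi_\sigma u|,\qquad|\Gamma_{ss'}|=|\langle P_{s'}a_s,\Pi_{s'}a_{s'}\rangle|\le\rho\gamma_s/\gamma_{s'}\quad(s<s').$$
Thus $\Gamma-I$ has norm at most $\rho t$ for the weighted norm $\max_s|c_s|/\gamma_s$. So $\tilde c=\Gamma^{-1}c$ obeys $|\tilde c_s-c_s|\le2\rho t\gamma_s|\Pi_\sigma u|$.

The vector $u'=u-\sum_s\tilde c_sa_s$ is orthogonal to all the $a_s$. The eigenvalue equations give $u^THa_s=\mu_sc_s+O(1)$, and $a_{s'}^THa_s=\mu_s\Gamma_{ss'}+O(1)$ for $s\le s'$. Since $\mu_s\gamma_s\le3\sqrt j$,
$$u^THu=u'^THu'+\sum_s\mu_s\gamma_s^2\langle u,f_s\rangle^2+O\big(\rho t^2\sqrt j\,|\Pi_\sigma u|^2+t^2\big).$$
By (10), the conditional mean of $u'^THu'$ is at most $\mathbb E[\|H-\tilde H\|\mid\mathcal F_\sigma]$, which is $\tilde O(1)$ w.v.h.p. Also $\mu_s\gamma_s^2\le(\sqrt2+o(1))\sqrt j$, and $\sqrt2(1-2/\pi)<0.6$. With (11) we obtain
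$$\mathbb E[M_\sigma\mid\mathcal F_\sigma]\preceq0.6\sqrt j\,\Pi_\sigma+\tilde O(1)I.$$

Fix $b\in S_\sigma$ and put $y=P_\sigma e_b$. Let $\lambda$ be the largest eigenvalue of $M_\sigma+0.2\sqrt j(\Pi_\sigma+yy^T)$. A Gaussian conditioned on an affine space and then centered is dominated in convex order by the unconditioned Gaussian. Result 3.2 therefore gives
$$\mathbb E[\lambda\mid\mathcal F_\sigma]\le\mathbb E\lambda_1(G+\sqrt j\,\Pi')+\tilde O(1),$$
where $G$ is a fresh GOE matrix on $\mathcal R_\sigma$ and $\Pi'$ is a projection of rank at most $t+1$. By the Sudakov–Fernique inequality, with $\zeta$ a standard Gaussian vector, the last expectation is at most
$$\mathbb E\max_{|x|=1}\big(2\langle\zeta,x\rangle+\sqrt j\,|\Pi'x|^2\big)\le2\sqrt j+C\sqrt{t+1}.$$
Here we used $2\sqrt{1-r}+r\le2$ on $[0,1]$.

By Result 3.1, w.v.h.p. $\lambda\le2\sqrt j+\tilde O(1)$ for all $b$ and $\sigma$. This bounds $\mu_\sigma$. For $x$ as in the statement, it also gives $0.2\sqrt j\,(|\Pi_\sigma x|^2+x(b)^2)\le3j^{1/3}$. ∎

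**Lemma 3.4.** *Let $\Delta=0$. Then $\mathcal E_{t_*}$ holds w.v.h.p. Suppose also that $\Lambda_n=O(1)$, and fix $x>0$. The number of pairs $(\sigma,b)$ with $\sigma$ upper, $b\in S_\sigma$ and $|a_\sigma(b)|\le xw_*$ is then within $o(1)$ of $\mathrm{Poisson}(x\Lambda_n)$ in total variation.*

*Proof. Step 1: near invariance.* We have $\varphi\propto\exp(-\frac14\operatorname{tr}H^2+\sum_b\psi(H_{bb}))$ with $\psi$ quadratic. Continue $\psi$ linearly outside $[-\log n,\log n]$. This changes the law by $O(n^{-D})$ for every $D$, and makes $\psi$ Lipschitz with constant $C\log n$.

List the upper nodes by increasing depth. For a node $\sigma$ put $Q=P_\sigma-\Pi_\sigma$. Consider the orthogonal maps $O$ of the range of $Q$, extended by the identity. For every earlier node $\tau$, such a map commutes with $P_\tau$ and fixes $a_\tau$. By (9), given the earlier eigenpairs, the law of $(H,a_\sigma)$ is $\exp\sum_b\psi(H_{bb})$ times a measure invariant under $(H,a_\sigma)\mapsto(OHO^T,Oa_\sigma)$.

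Let $\mathcal G_\sigma$ be generated by the earlier eigenpairs and the orbit of $(H,a_\sigma)$. It contains the event
$$\mathcal B_\sigma=\{\sigma\text{ is regular},\ \|H_{S_\sigma}\|\le\sqrt j\log n,\ |\Pi_\sigma a_\sigma|\le\rho\}.$$
On $\mathcal B_\sigma$, a plane rotation by an angle $\theta$ changes $H_{S_\sigma}$ by at most $C\theta\sqrt j\log n$ in trace norm. It therefore changes $\sum_b\psi(H_{bb})$ by at most $C\theta\sqrt j\log^2n$. So the direction $y_\sigma=Qa_\sigma/|Qa_\sigma|$ has a conditional density $I$, relative to the uniform law, with
$$\log I\text{ being }C\sqrt j\log^2n\text{-Lipschitz},\qquad\int I^2\le e^{C\log^4n}.\tag{12}$$
The second bound follows from the first by Result 3.1, since $\int\log I\le0$.

*Step 2: regularity.* Take a fresh standard Gaussian $\zeta\in\mathbb R^k$. Set $Z_\sigma=\zeta-Q\zeta+|Q\zeta|y_\sigma$ on $\mathcal B_\sigma$, and $Z_\sigma=\zeta$ otherwise. By (12) and the Cauchy–Schwarz inequality, an event for the $Z$'s along one path has probability at most
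$$e^{C\log^5n}\,(\text{its probability for independent standard Gaussians})^{1/2}.\tag{13}$$

Let $\rho'=J^{-1/13}$. For $r\le t_*$, consider the two sets
$$\{b:\pm Z_s(b)>\rho'\text{ for all }s<r\}\subset\{b:\pm Z_s(b)>-\rho'\text{ for all }s<r\},$$
with the signs of the path. By (13) and Bernstein's inequality, the following hold w.v.h.p. First, $\|Z_s\|_\infty\le\log^3n$. Second, the sums of $1$, $|Z_s|$ and $|Z_sZ_{s'}|$ over either set equal $k2^{-r}(1+\tilde O(\rho'))$ times the corresponding Gaussian moments.

Now argue by induction on depth. If $\sigma$ is a regular upper node, then $\mathcal B_\sigma$ holds by Lemma 3.3 and (2). On $S_\sigma$,
$$\sqrt j\,a_\sigma-Z_\sigma=\sqrt j\,\Pi_\sigma a_\sigma-(\zeta-Q\zeta)+\Big(\frac{\sqrt j\,|Qa_\sigma|}{|Q\zeta|}-1\Big)QZ_\sigma.$$
By (11), these three terms have entries $\tilde O(\rho)$, $\tilde O(j^{-1/2})$ and $\tilde O(\rho^2+j^{-1/2})$. Their sum is at most $\rho'$. Hence each $S_r$ lies between the two sets above, and the children of $\sigma$ are regular.

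*Step 3: small coordinates.* Let $N_\sigma(w)=\#\{b\in S_\sigma:|a_\sigma(b)|\le w\}$. Since $\rho'\log n\ll\epsilon_0$, the same comparison gives
$$N_\sigma(\epsilon_0/\sqrt j)=(1+o(1))\sqrt{2/\pi}\,\epsilon_0j\quad\text{w.v.h.p.}$$

Fix $r$ and distinct $b_1,\dots,b_r\in S_\sigma$. By (11), the vectors $Qe_{b_i}$ have Gram matrix $I+o(1)$. Write $y_\sigma=u+\sqrt{1-|u|^2}\,y'$, with $u$ in their span and $y'$ a unit vector orthogonal to it. With $d=\operatorname{rank}Q$, the density of $u$ is proportional to
$$(1-|u|^2)^{(d-r-2)/2}\int I\big(u+\sqrt{1-|u|^2}\,y'\big)\,dy'.$$
The shift $\sqrt j\,\Pi_\sigma a_\sigma$ is $\mathcal G_\sigma$-measurable, with entries $\tilde O(\rho)$. So by (12), the conditional density of $(\sqrt j\,a_\sigma(b_i))_{i\le r}$ is constant on $[-\epsilon_0,\epsilon_0]^r$ up to a factor $1+o(1)$.

Summing over $b_1,\dots,b_r$ compares the factorial moments for two window sizes. We conclude that w.v.h.p., uniformly in $\sigma$ and $w\le\epsilon_0/\sqrt j$,
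$$\mathbb E\big[N_\sigma(w)(N_\sigma(w)-1)\cdots(N_\sigma(w)-r+1)\mid\mathcal G_\sigma\big]=(1+o(1))\big(\sqrt{2/\pi}\,j^{3/2}w\big)^r.\tag{14}$$
Take $w=xw_*$. Counts at earlier nodes are $\mathcal G_\sigma$-measurable, so the counts up to any fixed depth $t$ are asymptotically independent Poisson variables. The deeper upper nodes contribute $O(2^{-t/2}\Lambda_n)+o(1)$ in expectation. Either $t_*\to\infty$ or $\Lambda_n\to0$ along subsequences, so (1) finishes the proof. ∎

We still need eigengaps, and a bound for the lower nodes, where the averages in the definition of regularity no longer concentrate. For an orthonormal basis $(u_i)$ of $\mathcal R_\sigma$, put
$$\Theta_\sigma=\operatorname{tr}R_\sigma+\sum_{s<t}\sum_i\bar u_i^TR_s\bar u_i.$$

**Lemma 3.5.** *For every $\Delta$, every $t<t_*$ and every $w\le1/2$,*
$$\mathbb E\Big[1_{\mathcal E_t}\sum_{\sigma\text{ of depth }t}\Theta_\sigma\Big]\le C(t+1)^4\sqrt{2^tk},\qquad\mathbb E\Big[1_{\mathcal E_{t_*}}\sum_{\sigma\text{ lower}}\operatorname{tr}R_\sigma\Big]=\tilde O(kJ^{5/2}),$$
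$$\mathbb P\big(\mathcal E_{t_*},\ |a_\sigma(b)|\le w\text{ for some lower }\sigma\text{ and }b\in S_\sigma\big)\le\tilde O(kJ^4w)+o(1).$$

*Proof. Regular nodes.* Let $|u|=1$. The coefficients of $\bar u$ solve $\langle u,a_s\rangle+\sum_{r\ge s}d_r\langle h_r,a_s\rangle=0$. By regularity, $|\langle u,a_s\rangle|\le\sqrt{j/j_s}$ and $|\langle h_s,a_s\rangle|\ge c\sqrt{j_s}$. For $r>s$, the number $\langle h_r,a_s\rangle$ is $j_{r+1}$ times the difference between the averages of $a_s$ over $S_{r+1}$ and $S_r$. It is therefore $O(\epsilon_0j_r/\sqrt{j_s})$. Hence
$$j_s|d_s|\le C\sqrt j+C\epsilon_0\sum_{r>s}j_r|d_r|.$$
As $t\epsilon_0\to0$, we get $|d_sh_s|\le C\sqrt{j/j_s}$. Since $h_s$ is supported on $S_s$, (2) gives
$$|\bar u^T\tilde H\bar u|\le C\,\Xi\,(t+1)^3\sqrt j.\tag{15}$$

The map $u\mapsto\bar u-u$ has rank at most $t$. So
$$\sum_i\bar u_i^T\tilde H\bar u_i=\operatorname{tr}\tilde H_{S_\sigma}+O\big(\Xi(t+1)^4\sqrt j\big),$$
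whether $(u_i)$ is a basis of $\mathcal R_\sigma$ or of $\mathcal R_\sigma\cap a_\sigma^\perp$. Apply (10) to the first basis with $\mathcal T$ all nodes of depth less than $t$, and to the second with $\mathcal T$ all nodes of depth at most $t$. These bound the two parts of $\Theta_\sigma$. On summing over the level, the traces add up to $\operatorname{tr}\tilde H$, and $\mathbb E|\operatorname{tr}\tilde H|\le C\sqrt k$. This proves the first bound.

*Lower nodes.* Suppose the node at depth $t_*$ on the path to $\sigma$ is regular. It then has at most $3J$ elements. Let $u^{(s)}=u+\sum_{r\ge s}d_rh_r\in\mathcal R_s$. On $S_{s+1}$ this is $u^{(s+1)}$ plus a constant, and on $S_s\setminus S_{s+1}$ it is constant. Since $u^{(s)}\perp a_s$ and $a_s$ sums to zero, the latter constant is the $|a_s|$-weighted average of $u^{(s)}$ over $S_{s+1}$. So the oscillation of $u^{(s)}$ on $S_s$ equals that of $u$, which is at most $2$.

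It follows that $|u^{(t_*)}|\le C\sqrt J$. Then (15), applied at depth $t_*$, gives $|\bar u^T\tilde H\bar u|\le\Xi\,\tilde O(J^{3/2})$. There are at most $k$ nodes with $j\ge2$, so (10) yields the second bound.

For the third bound we may assume $j\ge3$. Given $\mathcal F_\sigma$, a shift of $H$ by $\bar u\bar u^T$ stays in $\mathcal A(\omega)$ and shifts $M_\sigma$ by $uu^T$. By (9) and (10), the derivative of the conditional density in this direction has $L^1$ norm at most $\tilde O(J^{3/2})\mathbb E[\Xi\mid\mathcal F_\sigma]$. The marginal density of $M_\sigma$ inherits this bound.

Take $u=P_\sigma e_b/|P_\sigma e_b|$ as the first basis vector and write $M_\sigma=\begin{pmatrix}\alpha&\beta^T\\\beta&M'\end{pmatrix}$. Let $\mu_1'\ge\mu_2'\ge\cdots$ be the eigenvalues of $M'$, and let $\beta_i$ be the coordinates of $\beta$ in its eigenbasis. The eigenvalue equation gives
$$\sum_i\frac{\beta_i^2}{\mu_\sigma-\mu_i'}=\mu_\sigma-\alpha\le2\|M_\sigma\|,\qquad\sum_i\frac{\beta_i^2}{(\mu_\sigma-\mu_i')^2}=\langle a_\sigma,u\rangle^{-2}-1.$$
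If $|a_\sigma(b)|\le w$, these force $\mu_\sigma-\mu_1'\le C\|M_\sigma\|w^2$, and then $|\beta_1|\le C\|M_\sigma\|w$. By (2), w.h.p. this is $\tilde O(\sqrt Jw)$ at all lower nodes.

By polarization, the gradient in $\beta$ of the density of $M_\sigma$ has $L^1$ norm $\tilde O(J^{5/2})\mathbb E[\Xi\mid\mathcal F_\sigma]$. Integrating first with $M'$ fixed, we see that this quantity bounds the density of $\beta_1$. Now sum over $b$ and $\sigma$. ∎

**Lemma 3.6.** *The law of the upper eigenpairs under $\Delta$ is within $Ck^{3/2}/\sqrt m+o(1)$, in total variation, of their law under $\Delta=0$.*

*Proof.* Let $f_\theta(\omega)$ be their density under $\theta\Delta$, for $0\le\theta\le1$. Put $K=\sum_\sigma K_\sigma(\Delta_\sigma a_\sigma)$. By (8), the affine space for $\theta\Delta$ is the one for $\Delta=0$, translated by $-\theta K$. Make this translation in (9) and differentiate under the integral:
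$$|\partial_\theta f_\theta(\omega)|\le f_\theta(\omega)\,\mathbb E_\theta\Big[\tfrac12|\langle\tilde H,K\rangle|+\sum_\tau|\langle R_\tau,K-\Delta_\tau\rangle|\Bigm|\omega\Big].$$
On $\mathcal E_{t_*}$, the vector $h$ in the definition of $K_\sigma$ has bounded norm. Also $\langle R_\tau,K_\sigma\rangle=0$ unless $\tau$ is $\sigma$ or one of its ancestors. By (15) and $R_\tau\succeq0$, the integrand is at most
$$C\sum_\sigma\|\Delta_\sigma\|\big(\Xi(t+1)^3\sqrt{j_\sigma}+\Theta_\sigma\big).$$
By (3) and Lemma 3.5,
$$\int_{\mathcal E_{t_*}}|f_1-f_0|\le C\sum_{t\ge0}(t+1)^5\,\frac{k2^{-t}}{\sqrt m}\sqrt{2^tk}\le\frac{Ck^{3/2}}{\sqrt m}.$$
Finally, $\mathcal E_{t_*}$ has probability $1-o(1)$ under $f_0$, by Lemma 3.4. ∎

### 3.3 Proof of Theorem 2.1

We first record a perturbation bound. Let $\hat a$ be a unit leading eigenvector of $M_\sigma+E$, with eigenvalue $\hat\mu$, where $\|E\|\le r$ and $r\|R_\sigma\|\le1/2$. For every non-leading eigenpair $(\mu',u)$ of $M_\sigma$,
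$$\langle u,\hat a\rangle=\frac{\langle u,E\hat a\rangle}{\hat\mu-\mu'},\qquad\hat\mu-\mu'\ge\frac{\mu_\sigma-\mu'}2.\tag{16}$$
In particular $|\hat a-a_\sigma|\le Cr\|R_\sigma\|$, for a suitable choice of sign.

Passing to subsequences, we may assume that $\Lambda_n$ is bounded or tends to infinity. In the second case the formula for the probability follows from Theorem 2.2(a), proved below. So let $\Lambda_n=O(1)$. Then $k^{3/2}/\sqrt m\to0$ and $J\le m^{1/150}$ for large $n$.

Use the coupling of Lemma 3.1, and run the Gaussian recursion conditionally on $A^\circ$. By Lemmas 3.4 and 3.6, $\mathcal E_{t_*}$ holds w.h.p. We compare the true eigenvector on $V_{S_\sigma}$ with $a_\sigma$, taking $r=\tilde O(\sqrt{jk}/m)$ in (16).

**Lower nodes.** By Lemma 3.5, w.h.p. all lower nodes have $\|R_\sigma\|\le kJ^3$ and $\min_{b\in S_\sigma}|a_\sigma(b)|>m^{-2/5}$. Then
$$|\hat a-a_\sigma|=\tilde O(k^{3/2}J^{7/2}/m)=o(m^{-2/5}).$$
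The remaining terms of (4) are $\tilde O(\sqrt{J/m})=o(m^{-2/5})$. So the true cut of $V_{S_\sigma}$ keeps every block intact and agrees with the Gaussian cut.

**Upper nodes.** By Lemma 3.5, w.h.p. all upper nodes have $\|R_\sigma\|=\tilde O(k/\sqrt j)$, so that $r\|R_\sigma\|=\tilde O(m^{-1/2})$. In (16), the component of $\hat a$ with eigenvalues below $\mu_\sigma-1$ has norm at most $2r$. The other non-leading component has norm at most $2r\|R_\sigma\|$, and Lemma 3.3 bounds its entries. Hence
$$\|\hat a-a_\sigma\|_\infty\le2r+2\rho r\|R_\sigma\|+C(r\|R_\sigma\|)^2=o(m^{-1/2}).$$
With $\xi_{\sigma,i}=(W^\circ Ya_\sigma)_i/\nu$, formula (4) becomes
$$\sqrt m\,x_i=a_\sigma(b)+(1+o(1))\,w_*\frac{\xi_{\sigma,i}}{\sqrt{2\log m}}+o(w_*),\qquad i\in V_b.\tag{17}$$

Lemma 3.6 holds for every value of $A^\circ$. So, up to $o(1)$ in total variation, the upper eigenpairs are independent of $A^\circ$ and have their $\Delta=0$ law. To estimate the $\xi$'s we may therefore treat the $a_\sigma$ as fixed. By Lemma 3.1 we may then replace $W^\circ$ by $W$.

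Hoeffding's inequality gives $\max|\xi_{\sigma,i}|\le C\sqrt{\log n}$ w.h.p. Thus a block with $|a_\sigma(b)|>C'w_*$ goes intact to its Gaussian side. By Lemma 3.4, only $O_P(1)$ pairs $(\sigma,b)$ remain.

For such a pair, edges inside $V_b$ contribute $o(1)$ to $\xi_{\sigma,i}$. The other edges contribute i.i.d. variables as $i$ ranges over $V_b$. Each has variance $1-o(1)$ and is a sum of independent centered terms of size $O(m^{-1/2})$. By Cramér's moderate deviation theorem, both $\max_{i\in V_b}\xi_{\sigma,i}$ and $-\min_{i\in V_b}\xi_{\sigma,i}$ equal $(1+o_P(1))\sqrt{2\log m}$.

Fix $\epsilon>0$. By (17), w.h.p. the following hold at every upper node:

- a block with $|a_\sigma(b)|\le(1-\epsilon)w_*$ is cut;
- a block with $|a_\sigma(b)|>(1+\epsilon)w_*$ is not cut;
- a block that is not cut goes to its Gaussian side.

By Lemma 2.3, Algorithm 1 therefore follows the Gaussian recursion until it first cuts a block. It returns the true partition exactly when this never happens. Lemmas 3.4 and 3.6 place the probability of that event between $e^{-(1+\epsilon)\Lambda_n}-o(1)$ and $e^{-(1-\epsilon)\Lambda_n}+o(1)$. Let $\epsilon\to0$.

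The condition $\Lambda_n\to0$ is equivalent to $k=o((n/\log n)^{1/4})$, and we have shown that it implies $\mathbb P(\hat k=k)\to1$. Its necessity is proved at the end of Section 3.4. ∎

### 3.4 Proof of Theorem 2.2

Assume only that $\Lambda_n$ is bounded below. Then $k\ge n^{1/5}$ for large $n$, and the root is an upper node. We drop its subscript.

**The root eigenvector.** There are no earlier nodes, so Step 1 of Lemma 3.4 applies to $H+\Delta$ in place of $H$. The log-density has the extra term $\langle H+\Delta,\Delta\rangle/2$, and the arguments of $\psi$ are shifted. Since $\|\Delta\|\le1$, the Lipschitz bound is unaffected. Hence (12) and (14) hold at the root for every $\Delta$.

Write the matrix as a random rotation $O$ of a fixed member of its orbit. The same argument, with $O$ multiplied by plane rotations on the right, gives (12) for the direction of $O^TPe_b$. By concentration on the sphere, w.v.h.p.
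$$\max_b|Re_b|=\tilde O\big(\sqrt{\operatorname{tr}R^2/k}\big).$$
Lemma 3.5 gives $\operatorname{tr}R=O_P(\sqrt k)$, so this is $\tilde O(1)$ w.h.p. Now (16), with $r=\tilde O(k/m)$, yields
$$\|\hat a-a\|_\infty\le2r\max_b|Re_b|+C(r\|R\|)^2=o(m^{-1/2}).$$

**Blocks near the threshold are cut deeply.** For $i\in V_b$, the rows of $WY$ with coordinate $b$ removed are i.i.d. By the Vapnik–Chervonenkis inequality and the Berry–Esseen theorem, w.h.p. their empirical law is within $m^{-1/4}$ of $N(0,\nu^2I)$ on all half-spaces, for all $b$. This covers the data-dependent direction $\hat a$. If $|\hat a(b)|\le C/\sqrt k$, the removed coordinate contributes $o(1)$ to $(WY\hat a)_i$.

Choose $x>0$ with $5x^2\le\eta/2$. Let $y$ be a threshold on the scale of (4), with $|y|\le C/\sqrt k$. The Gaussian tail beyond $2x\sqrt{2\log m}$ is $m^{-4x^2+o(1)}$. So every block with $|a(b)-y|\le xw_*$ has at least $m^{1-5x^2}\ge n^{-\eta/2}m$ vertices on each side of the cut.

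**Each such block adds a cluster.** Suppose there are $N$ such blocks. The first cut leaves at least $k+N$ pieces of blocks of size at least $n^{-\eta/2}m$. Suppose $\hat k<k+N$, so that $\hat k<2k$. Then each piece shares at least $n^{-\eta/2}m/(2k)\gg\sqrt m$ vertices with some output cluster. Two pieces lie either on different sides or in different blocks, so by Lemma 2.3 these clusters are distinct. This is a contradiction, and hence $\hat k\ge k+N$.

**Case (a).** Here $y=0$. By (14) with $r=1,2$, we have $N=(1+o_P(1))\,x\Lambda_n/(2+\sqrt2)$.

**Case (b).** The vector in (4) has norm $1+o(1)$, so Chebyshev's inequality and balance give $y^2\le2/(\epsilon k)$. At the root, $a=PZ/|PZ|$, with $Z$ as in Lemma 3.4. For standard Gaussian $Z$, every interval of length $xw_*\sqrt k$ in $[-C,C]$ contains at least $c\Lambda_n$ coordinates, except with probability $ne^{-c\Lambda_n}$. By (12) and $\Lambda_n\ge\log^5n$, the same holds w.h.p. for our $Z$. So $N\ge c\Lambda_n$ for every admissible $y$.

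It remains to see that the 2-means cut is balanced. By (12), w.h.p. the coordinates of $\sqrt k\,a$ have bounded empirical fourth moment. A cut with at most $\epsilon n$ vertices on one side then explains at most a fraction $C\sqrt\epsilon+o(1)$ of the variance of the eigenvector. The sign cut explains $2/\pi+o(1)$, which is larger for small $\epsilon$. ∎

*Necessity in Theorem 2.1.* If $\Lambda_n$ is bounded below along a subsequence, then (14) and the second moment method give $\mathbb P(N\ge1)\ge c$ for $y=0$. Thus $\mathbb P(\hat k>k)$ does not tend to zero. ∎

### 3.5 Proof of Lemma 2.3

W.h.p., $\|W_{V_b\cup V_{b'}}\|\le C\sqrt m$ for all $b,b'$. Let $s$ be the second largest of the numbers $|L\cap V_b|$, so that $|L|\le m+ks$. Choose $s$ vertices from each of the two largest intersections. Let $u$ equal $(2s)^{-1/2}$ on one group, $-(2s)^{-1/2}$ on the other, and zero elsewhere. Then $u\perp\mathbf 1$, and
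$$\lambda_1(C_L)\ge u^TAu\ge\delta s-C\sqrt m.$$
If $L$ is not rejected, then $\lambda_1(C_L)\le\sqrt{|L|}+\sqrt m$. Hence $\delta s\le C\sqrt m+\sqrt{ks}$, which gives $s\le C(\sqrt m+k)\le C\sqrt m$. ∎

## 4 Discussion

A valid and powerful test does not by itself make recursive bipartitioning consistent. On the planted partition, the recursion builds a nearly balanced hierarchy out of the noise in the block edge counts. It stays correct until a cut falls inside a block, and such accidents follow a Poisson law with mean $\Lambda_n$. They are concentrated near the top of the tree: the first cut accounts for a fraction $1/(2+\sqrt2)\approx0.29$ of $\Lambda_n$.

The results are asymptotic and assume dense graphs, equal blocks and $k\le n^{1/3-\eta}$. For 2-means we prove only the failure side. We use the eigenvector of the test matrix, and do not treat the regularized Laplacian used in the experiments of Bickel and Sarkar. Since Lemma 2.3 shows that the stopping rule is sound, the natural repair is to reassign vertices after each cut, or to merge clusters at the end.
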